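# Kalman Filtering over Gilbert–Elliott Channels: A Short Proof of the Peak-Covariance Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Wu, Shi, Anderson and Johansson that two spectral radius inequalities guarantee peak-covariance stability of Kalman filtering over a Gilbert–Elliott channel. We keep their assumptions: the system is observable and controllable with no eigenvalue inside the unit circle, and the failure and recovery rates lie in $(0,1)$. The proof writes down one linear estimator and bounds its error by the triangle inequality, without using the Riccati equation. Next, we show that under the same assumptions peak-covariance stability and mean-square stability are equivalent. Finally, two examples show that peak-covariance stability need not imply mean-square stability for arbitrary loss processes, and that a critical failure rate need not exist.

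## 1 Introduction

### 1.1 Background and Related Works

When measurements reach a Kalman filter through a lossy link, its error covariance is random, and one asks whether the mean of this covariance stays bounded. Sinopoli et al. [1] studied the question for independent losses. For the two-state Markov channel of Gilbert and Elliott [2, 3], Huang and Dey [4, 5] proposed examining the covariance at the end of each burst of losses, which they called the peak covariance. Their sufficient conditions for its stability were improved by Xie and Xie [6].

Wu, Shi, Anderson and Johansson [7, Theorem 1] replaced the matrix norms in these conditions by a spectral radius. That theorem underlies the stability criteria of their paper and is our subject. Its proof imports two results on iterates of the Riccati map. Short runs of received packets are handled by a variational formula of Xiao, Xie and Fu [8], and long runs by a uniform bound from [5]. The two are combined into a recursion of matrix inequalities, and the first peak is estimated separately. The later version for bounded bursts [9] rests on the same two results. We know of no simpler proof in the literature.

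Mean-square stability has also been studied directly. You, Fu and Xie [10] related it to stability at packet reception times. Mo and Sinopoli [11] and Park and Sahai [12] identified the role of periodicity in the plant. Rohr, Marelli and Fu [13] and Marelli et al. [14] obtained criteria that are sharp up to a boundary case, through a much longer analysis of random observability matrices. None of these results is used below.

### 1.2 Contributions and Paper Organization

The contributions are as follows. Statement numbers in [7], and our comments on that paper, refer to its arXiv version.

- We prove [7, Theorem 1] at full strength, using neither of the two Riccati lemmas and no matrix inequalities. The only property of the filter we need is that it minimizes the mean-square error.
- Under the assumptions of [7], we show that peak-covariance and mean-square stability are equivalent over a Gilbert–Elliott channel. Defective eigenvalues on the unit circle are allowed.
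- We give counterexamples to Theorems 3, 4 and 5 and Proposition 2 of [7] in the generality in which they are stated.

Several ideas are borrowed. The division of time into cycles comes from [4, 5], and the matrix $H(K)$ from [7]. Comparison with a suboptimal estimator is classical; for packet losses see [1, 4, 15] and [12, Section IV]. Termwise estimation of a random linear recursion is standard [16]. Our simplification is to choose an estimator for which short runs, long runs and the first cycle all obey one exact recursion. The equivalence proof uses Loynes's reversal argument [17], and its closest precedent is the result for reception times in [10].

Section 2 sets up the problem. Sections 3 and 4 treat the two stability notions, Section 5 gives the examples, and Section 6 concludes. The two theorems are proved in the appendices.

*Notations:* $X'$, $\overline X$ and $\rho(X)$ are the transpose, complex conjugate and spectral radius of $X$. We write $\otimes$ for the Kronecker product and $\|\cdot\|$ for the Euclidean norm or the induced matrix norm. For a random vector, $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. Convergence of series is decided throughout by Gelfand's formula $\|X^s\|^{1/s}\to\rho(X)$.

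## 2 Kalman Filtering with Markovian Packet Losses

Let $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$, and let
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge1. \tag{1}
$$
The vectors $x_1,w_k,v_k$ are independent, zero-mean and Gaussian, with covariances $P_1\ge0$, $Q\ge0$ and $R>0$.

The measurement $y_k$ is received if $\gamma_k=1$ and lost if $\gamma_k=0$. The sequence $\gamma=(\gamma_k)$ is a Markov chain, independent of the plant, with $\gamma_1=1$. Its failure and recovery rates are
$$
p=\mathbb P(\gamma_{k+1}=0\mid\gamma_k=1),\qquad q=\mathbb P(\gamma_{k+1}=1\mid\gamma_k=0).
$$
As in [7], we assume the following.

**(A1)** *Every eigenvalue of $A$ has modulus at least one, $(C,A)$ is observable, and $(A,Q^{1/2})$ is controllable.*

**(A2)** *$p,q\in(0,1)$.*

The Kalman predictor is the conditional mean of $x_k$ given $(\gamma_t,\gamma_ty_t)_{t<k}$, and $P_k$ is its conditional error covariance. By [1], $P_{k+1}$ equals $h(P_k)$ if $\gamma_k=0$ and $g(P_k)$ if $\gamma_k=1$, where
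$$
h(X)=AXA'+Q,\qquad g(X)=h(X)-AXC'(CXC'+R)^{-1}CXA'.
$$
This recursion is not needed for Theorem 1.

## 3 Peak-covariance Stability

Put $\beta_0=1$ and, for $j\ge1$,
$$
\tau_j=\min\{k>\beta_{j-1}:\gamma_k=0\},\qquad \beta_j=\min\{k>\tau_j:\gamma_k=1\}.
$$
The $j$th *cycle* consists of $a_j=\tau_j-\beta_{j-1}$ receptions followed by $b_j=\beta_j-\tau_j$ losses. Multiplying transition probabilities shows that $a_1,b_1,a_2,b_2,\dots$ are independent, with
$$
\mathbb P(a_j=i)=p(1-p)^{i-1},\qquad \mathbb P(b_j=i)=q(1-q)^{i-1},\qquad i\ge1. \tag{2}
$$

**Definition 1.** The filter is *peak-covariance stable* if $\sup_{j\ge1}\mathbb E\|P_{\beta_j}\|<\infty$.

**Definition 2.** Let $C^{(i)}=[C',A'C',\dots,(A')^{i-1}C']'$. The *observability index* $r$ is the least $i$ for which $C^{(i)}$ has rank $n$.

For gains $K^{(i)}\in\mathbb C^{n\times im}$, write $F_i=A^i+K^{(i)}C^{(i)}$.

**Theorem 1** ([7, Theorem 1]). *Assume (A1) and (A2), and suppose that*

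*(i) $\rho(A)^2(1-q)<1$;*

*(ii) for some $K=[K^{(1)},\dots,K^{(r-1)}]$, the matrix*
$$
H(K)=qp\,\big[(A\otimes A)^{-1}-(1-q)I\big]^{-1}\sum_{i=1}^{r-1}(1-p)^{i-1}\,\overline{F_i}\otimes F_i
$$
*satisfies $\rho(H(K))<1$.*

*Then the filter is peak-covariance stable for every $P_1\ge0$.*

The proof, in Appendix A, uses an estimator that is updated once per cycle from at most $r$ measurements. Its error satisfies $e_j=M_je_{j-1}+\xi_j$, with i.i.d. matrices $M_j$. Each hypothesis then has one job: (i) bounds the noise $\xi_j$ collected in a cycle, and (ii) makes its effect decay over later cycles.

**Remark 1.** About $x_1,w_k,v_k$, the proof uses only that they are jointly independent of $\gamma$ and have uniformly bounded second moments. The conclusion therefore holds for the error covariance of the conditional mean even with correlated or non-Gaussian noise, where the Riccati recursion is unavailable. Controllability and $R>0$ are not used.

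## 4 Mean-Square Stability

**Definition 3.** The filter is *mean-square stable* if $\sup_{k\ge1}\mathbb E\|P_k\|<\infty$.

### 4.1 Equivalence of the Two Stability Notions

**Theorem 2.** *For the Gilbert–Elliott channel under (A1) and (A2), the filter is mean-square stable if and only if it is peak-covariance stable. Neither property depends on $P_1$. In particular, conditions (i) and (ii) of Theorem 1 imply mean-square stability at the same pair $(p,q)$.*

The proof is in Appendix B.

**Remark 2.** Theorem 3 of [7] asserts that peak-covariance stability implies mean-square stability for every loss process with finite $\beta_j$, provided $A$ has no defective eigenvalue on the unit circle. Example I shows that this fails. The argument in [7, Appendix D] replaces the mean of a peak, conditioned on its cycle containing time $k$, by its unconditional mean. The former can be much larger.

### 4.2 The Question of a Critical $p$–$q$ Curve

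Proposition 2 and Theorem 4 of [7] assert that a critical failure rate $p_c(q)$ separates stability, for smaller $p$, from instability, for larger $p$. Theorem 5 there asserts stability for all $p$ below the supremum of the failure rates satisfying (ii), written in an equivalent Lyapunov form. The following result, proved in Example II, contradicts all three.

**Proposition 1.** *There is a third-order system satisfying (A1) with the following properties at $q=0.9$. For $p=0.3$ and $p=0.9$, conditions (i) and (ii) hold and the filter is mean-square stable. For $p=0.6$, it is not mean-square stable for any $P_1$.*

**Remark 3.** When $p+q>1$, the coupling in [7, Appendix E] uses negative weights, and integration against a signed measure need not preserve inequalities. Our example lies in that range. It does not affect the coupling for $p+q\le1$.

## 5 Examples

### 5.1 Example I: A Scalar System with Non-Markovian Losses

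Take $A=2$ and $C=Q=R=1$. Then $1\le g(X)\le5$ for all $X\ge0$, so
$$
4^{b_j}\le P_{\beta_j}\le6\cdot4^{b_j}.
$$
Draw $N$ with $\mathbb P(N=l)=2^{-l}$, $l\ge1$, and then draw $J$ uniformly from $\{2^{N-1},\dots,2^N-1\}$. Define the loss process by $a_j=b_j=1$ for $j\ne J$ and
$$
b_J=N,\qquad a_J=2^{N+2}-N-2J+1\ge1 .
$$
With this choice, $\beta_J=2^{N+2}$.

If $2^{l-1}\le j<2^l$, then $\mathbb P(J=j)=2\cdot4^{-l}$, and so $\mathbb E P_{\beta_j}\le24+12=36$. On the other hand, $\mathbb EP_{2^{l+2}}\ge4^l\,\mathbb P(N=l)=2^l$. The filter is peak-covariance stable but not mean-square stable.

### 5.2 Example II: A Third-order System without a Critical Failure Rate

We use a periodic plant of the kind studied in [11, 12]:
$$
A=\lambda\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad \lambda=4^{1/6},\qquad C=[1,0,0],\qquad Q=I,\qquad R=1 .
$$
Here $r=3$. Fix $q=0.9$, so that (i) holds.

*Instability at $p=0.6$.* The first coordinate of $w_1$ affects only the measurements $y_2,y_5,y_8,\dots$, and it enters $x_{3l+2}$ with coefficient $\lambda^{3l}$. It is independent of $x_1$ and of all other noise coordinates. Hence $\|P_{3l+2}\|\ge4^l$ on the event $\gamma_2=\gamma_5=\dots=\gamma_{3l-1}=0$. This event has probability $p\pi^{l-1}$, where
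$$
\pi=\mathbb P(\gamma_{k+3}=0\mid\gamma_k=0)=(1-q)^3+pq(3-p-2q).
$$
At $p=0.6$ we have $4\pi=1.3$, so $\mathbb E\|P_{3l+2}\|\to\infty$.

*Stability at $p=0.3$ and $p=0.9$.* The rows of $C^{(i)}$ are nonzero multiples of the first $i$ coordinate vectors. We can therefore choose real gains with
$$
F_1=A\operatorname{diag}(0,1,1),\qquad F_2=A^2\operatorname{diag}(0,0,1).
$$
Under vectorization, $H(K)$ represents the order-preserving linear map
$$
T(X)=pq\sum_{b\ge1}(1-q)^{b-1}A^b\big[F_1XF_1'+(1-p)F_2XF_2'\big](A')^b .
$$
Put $\kappa=\lambda^2(1-q)$ and $\alpha=\kappa+\lambda^2(1-p)$. For $X=\operatorname{diag}(d,\kappa,1)$, the bracket equals $\lambda^2\operatorname{diag}(\alpha,1,0)$. Grouping the terms by $b$ modulo $3$ gives
$$
T(X)=\frac{pq\lambda^4}{1-\kappa^3}\operatorname{diag}\big(1+\kappa^2\alpha,\ \kappa(\alpha+\kappa),\ \alpha+\kappa\big).
$$
With $d=(1+\kappa^2\alpha)/(\alpha+\kappa)$, we obtain $X>0$ and $T(X)=\theta X$, where
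$$
\theta=\frac{4pq(3-p-2q)}{1-4(1-q)^3}.
$$
Both values of $p$ give $\theta=81/83$. Every $Y\ge0$ lies below a multiple of $X$, so $T^l(Y)\to0$. Positive semidefinite matrices span $\mathbb C^{3\times3}$, so $\rho(H(K))<1$, and Theorem 2 gives mean-square stability. This proves Proposition 1.

## 6 Conclusions

The stability condition of [7] follows from the optimality of the conditional mean and a termwise bound on one linear recursion. Under (A1) and (A2), it also guarantees mean-square stability. In general it must be checked at the pair $(p,q)$ of interest, because lowering the failure rate can destroy stability.

# Appendices. Proofs of Statements

## Appendix A. Proof of Theorem 1

Let $z_j$ be any estimate of $x_{\beta_j}$ formed from $\gamma$ and the measurements received before time $\beta_j$. Conditioning on $\gamma$ fixes $\beta_j$ and leaves the law of the plant unchanged. Since the conditional mean minimizes the mean-square error, also among complex-valued estimates,
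$$
\mathbb E\|P_{\beta_j}\|\le\mathbb E\operatorname{tr}P_{\beta_j}\le\mathbb E\|x_{\beta_j}-z_j\|^2. \tag{3}
$$

*The estimator.* Since $C^{(r)}$ has full column rank, we can choose one more gain $K^{(r)}$ so that $F_r=0$. In cycle $j$, let $i=\min\{a_j,r\}$, and let $Y_j$ stack the last $i$ received measurements $y_{\tau_j-i},\dots,y_{\tau_j-1}$. Set
$$
M_j=A^{b_j}F_i,\qquad z_0=0,\qquad z_j=M_jz_{j-1}-A^{b_j}K^{(i)}Y_j .
$$
Without noise, (1) would give $x_{\tau_j}=A^ix_{\tau_j-i}$ and $Y_j=C^{(i)}x_{\tau_j-i}$. Thus
$$
x_{\tau_j}+K^{(i)}Y_j=F_ix_{\tau_j-i}+\nu_j=F_ix_{\beta_{j-1}}+\nu_j,
$$
where $\nu_j$ is a linear combination of $w_t,v_t$, $\tau_j-i\le t<\tau_j$, with coefficients depending only on $i$. The second equality holds because either $\tau_j-i=\beta_{j-1}$ or $F_i=0$. Running (1) for $b_j$ more steps, we find that $e_j=x_{\beta_j}-z_j$ satisfies
$$
e_j=M_je_{j-1}+\xi_j,\qquad \xi_j=A^{b_j}\nu_j+\sum_{s=0}^{b_j-1}A^sw_{\beta_j-1-s}. \tag{4}
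$$

*The noise.* Since $i\le r$, there is a constant $c$ such that, given $\gamma$, every $\nu_j$ and every $w_t$ has mean square at most $c^2$. In $\xi_j$, a term with the factor $A^s$ occurs only when $b_j\ge s$. By the triangle inequality,
$$
\|\xi_j\|_{L^2}\le c\sum_{s\ge0}\|A^s\|\,\mathbb P(b_j\ge s)^{1/2}=c+c\sum_{s\ge1}\|A^s\|(1-q)^{(s-1)/2},
$$
which is finite by (i). Put $\xi_0=e_0=x_1$ and $\sigma=\sup_{j\ge0}\|\xi_j\|_{L^2}<\infty$.

*The decay.* The matrices $M_j$ are i.i.d., and they are square integrable by (i). From (2) and $F_r=0$,
$$
\mathbb E\big[\overline{M_j}\otimes M_j\big]=\sum_{b\ge1}q(1-q)^{b-1}(A\otimes A)^b\ \sum_{i=1}^{r-1}p(1-p)^{i-1}\,\overline{F_i}\otimes F_i=H(K).
$$
By (4), $e_j=\sum_{l=0}^ju_l$ with $u_l=M_j\cdots M_{l+1}\xi_l$. The factors of $u_l$ are independent, because $\xi_l$ depends only on the plant and the first $l$ cycles. Hence
$$
\mathbb E[\overline{u_l}\otimes u_l]=H(K)^{j-l}\,\mathbb E[\overline{\xi_l}\otimes\xi_l].
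$$
For $u\in\mathbb C^n$, the number $\|u\|^2$ is both the norm of $\overline u\otimes u$ and the sum of $n$ of its entries. So $\mathbb E\|u_l\|^2\le\sqrt n\,\sigma^2\|H(K)^{j-l}\|$. Now (3) and the triangle inequality give
$$
\sup_{j\ge1}\mathbb E\|P_{\beta_j}\|\le\sqrt n\,\sigma^2\Big(\sum_{l\ge0}\|H(K)^l\|^{1/2}\Big)^2,
$$
which is finite by (ii). $\square$

## Appendix B. Proof of Theorem 2

*Reduction to $P_1=0$.* Completing the square gives
$$
g(X)=\min_L\big[(A+LC)X(A+LC)'+Q+LRL'\big] \tag{5}
$$
in the semidefinite order. Hence each $f\in\{g,h\}$ is order preserving and satisfies $f(cX)\le cf(X)$ for $c\ge1$. Since $R>0$, it also follows that $u'f(X)u=0$ forces $Qu=0$ and $XA'u=0$.

Let $P_k^0$ be the covariance sequence started from $0$. If $u'P^0_{n+1}u=0$, then $Q(A')^su=0$ for $0\le s<n$, so $u=0$ by controllability. Thus $P_{n+1}^0>0$. As $(\gamma_1,\dots,\gamma_n)$ takes finitely many values, $P_{n+1}\le cP^0_{n+1}$ for a constant $c\ge1$. By induction, $P_k^0\le P_k\le cP_k^0$ for all $k>n$. The first $n$ terms of both sequences are bounded by a constant. Neither stability property therefore depends on $P_1$, and we take $P_1=0$.

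*Reversing the cycles.* The maps $\Psi_j=h^{b_j}\circ g^{a_j}$ are i.i.d. and order preserving, and $P_{\beta_j}=\Psi_j\circ\dots\circ\Psi_1(0)$. The variables
$$
Z_j=\|\Psi_1\circ\dots\circ\Psi_j(0)\|
$$
increase to a limit $Z\le\infty$. Reversing the order of the first $j$ cycles changes neither their joint law nor $\beta_j$. Hence $(\|P_{\beta_j}\|,\beta_j)$ has the same law as $(Z_j,\beta_j)$, and monotone convergence gives
$$
\sup_j\mathbb E\|P_{\beta_j}\|=\mathbb EZ .
$$
For $k\ge2$, the event $B_k=\{\gamma_{k-1}=0,\gamma_k=1\}$ is the disjoint union of the events $\{\beta_j=k\}$. Therefore
$$
\mathbb E\big[\|P_k\|1_{B_k}\big]=\sum_{j\ge1}\mathbb E\big[Z_j1_{\{\beta_j=k\}}\big]\le\mathbb EZ. \tag{6}
$$

*From peaks to all times.* Let $k\ge2$. Given $\gamma_1,\dots,\gamma_{k-1}$, which determine $P_k$, the event $B_{k+1}$ has probability at least $\delta=q\min\{p,1-q\}>0$. On that event, $P_{k+1}\ge AP_kA'$. By (6),
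$$
\delta\,\mathbb E\|P_k\|\le\mathbb E\big[\|P_k\|1_{B_{k+1}}\big]\le\|A^{-1}\|^2\,\mathbb EZ .
$$
So peak-covariance stability implies mean-square stability.

*From all times to peaks.* Fix $j$. The equality in (6) and the monotonicity of $(Z_j)$ give
$$
\mathbb E\|P_k\|\ge\mathbb E\big[Z_j1_{B_k\cap\{\beta_j<k\}}\big].
$$
Given the first $j$ cycles, the probability of $B_k\cap\{\beta_j<k\}$ tends to the stationary value $pq/(p+q)$ as $k\to\infty$. By Fatou's lemma,
$$
\sup_k\mathbb E\|P_k\|\ge\frac{pq}{p+q}\,\mathbb EZ_j .
$$
Letting $j\to\infty$ proves the converse. The last assertion of the theorem now follows from Theorem 1. $\square$
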